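# Comprehensive Robust Counterparts without Fixed Recourse

Claude

*Autonomous unpublished manuscript*

## Exact Semidefinite Reformulations and Their Limits

**Abstract.** The Comprehensive (or Globalized) Robust Counterpart of an uncertain linear program with affine decision rules is known to be an explicit convex program when the recourse is fixed. We show that this assumption can be dropped when the data may leave their normal range in all directions, or in a half-space of directions. The counterpart then has an exact reformulation with at most two linear matrix inequalities per constraint, although the Affinely Adjustable Robust Counterpart of such problems is NP-hard. In dimension at least four, no other cone of directions has this property: for each of them, some instance with a parallelotope as normal range has no semidefinite reformulation of any size.

For box normal ranges, cones given by sign restrictions and weighted uniform distances, we prove more. Our reformulation contains the fixed-recourse theorem of Ben-Tal, Boyd and Nemirovski. For the remaining cones, checking a constraint within any fixed tightness factor is NP-hard, but polynomial-time separation is possible, exactly when the recourse depends on a fixed number of factors, and within a factor $1+\epsilon$ when the number of restricted data entries and the asymmetry of the distances are bounded.

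## 1. Introduction

This paper concerns the assumption of fixed recourse in the theory of Comprehensive Robust Counterparts. We first recall the model and the role of this assumption.

*Uncertain linear problems.* Consider the problem

$$\min_\chi\{F_0(\chi,\zeta): F_i(\chi,\zeta)\in K_i,\ 1\le i\le I\},\qquad F_i(\chi,\zeta)=F_i^0[\zeta]+\sum_{\nu\ge1}\chi_\nu F_i^\nu[\zeta]. \tag{1}$$

Here $\zeta\in\mathbf R^n$ is the data, the $F_i^\nu$ are real-valued affine functions, and each $K_i\subset\mathbf R$ is a point, a segment or a closed ray. The decision $\chi_\nu$ may use a prescribed part $P_\nu\zeta$ of the data through an affine rule

$$\chi_\nu(\zeta)=\eta_\nu^0+\langle\eta_\nu,P_\nu\zeta\rangle. \tag{2}$$

The *Affinely Adjustable Robust Counterpart* (AARC) [4] asks that the rules satisfy the constraints on a given convex compact set $\mathcal U$. The *Comprehensive Robust Counterpart* (CRC) of Ben-Tal, Boyd and Nemirovski [1], called *Globalized* in [3], asks for more. It regards $\mathcal U$ as the normal range of data which actually vary in $\mathcal U+\mathcal L$, where $\mathcal L$ is a closed convex cone. Outside $\mathcal U$, each violation must be at most proportional to the distance from $\mathcal U$. The basic case is $\mathcal L=\mathbf R^n$.

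*Fixed recourse.* The recourse is *fixed* if $F_i^\nu$ is constant whenever $P_\nu\ne0$. The functions $F_i(\chi(\zeta),\zeta)$ are then affine in $\zeta$. On this basis, [1, Theorem 1] converts the CRC into an explicit convex program when $\mathcal U$ is a box, $\mathcal L$ is given by sign restrictions, and the distances are weighted uniform ones. The assumption excludes, for example, an adjustable purchase at an uncertain price. Without it, $F_i(\chi(\zeta),\zeta)$ can be an arbitrary quadratic function of $\zeta$.

*Earlier work.* With uncertain recourse, the AARC is NP-hard already for a box. It has an exact semidefinite reformulation for a single ellipsoid, and a safe approximation for intersections of concentric ellipsoids [4]. Xu and Hanasusanto [23] give copositive reformulations, which are then approximated by semidefinite programs. The theory of the CRC has been extended to conic constraints that are affine in the data [3, Chapter 11], and bounds on the operator norms arising there are developed in [15]. The work closest to ours is that of Ben-Tal, Brekelmans, den Hertog and Vial [2], who use Fenchel duality to process globalized constraints *assumed* to be concave in the data. We know of no earlier exact tractable reformulation of the CRC with general uncertain recourse.

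*The goal* of this paper is to determine how far fixed recourse is needed. Our starting point is that concavity often need not be assumed, because the CRC itself enforces it. The results are as follows.

**I.** If $\mathcal L$ is the whole space or a half-space, the CRC with arbitrary recourse reduces exactly to fixed-recourse constraints and at most $2I+1$ linear matrix inequalities (LMIs) of order $n+1$ (Corollary 1). In the setting of [1, Theorem 1], the same holds under one assumption which covers both these cones and all fixed-recourse problems (Theorem 1).

**II.** For $n\ge4$, this list of cones is complete. For any other cone there is an instance whose feasible set has no semidefinite representation of any size (Theorem 2). No complexity hypothesis is involved.

**III.** In the setting of [1, Theorem 1], one data entry that cannot leave its normal range, or two entries that can leave it in only one direction, make checking a constraint NP-hard within every fixed tightness factor (Theorem 3).

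**IV.** In the same setting, two cases admit polynomial-time separation for all the cones (Theorem 4). Separation is exact when the recourse in each constraint depends on a fixed number of linear forms of the data. It is accurate within a factor $1+\epsilon$ when a fixed number of restricted entries enter the quadratic terms; the time is then polynomial also in $1/\epsilon$ and in the asymmetry of the distances.

Section 2 sets up the CRC, and Section 3 derives the reformulation. Section 4 proves the negative results, and Section 5 gives the separation routines. Section 6 applies the reformulation to linear control.

## 2. Comprehensive Robust Counterpart with uncertain recourse

### *2.1. The setup*

We use the model of [1]. The entries of $\zeta$ are split into blocks $\zeta^\ell$ with index sets $J_\ell$, $\ell=1,\dots,L$. Accordingly, $\mathcal U=\prod_\ell\mathcal U_\ell$ and $\mathcal L=\prod_\ell\mathcal L_\ell$, with nonempty convex compact sets $\mathcal U_\ell$ and closed convex cones $\mathcal L_\ell$.

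A *Minkowski function* is a real-valued convex function that is positively homogeneous of degree one and positive outside the origin. Given such functions $\phi_{i\ell}$, put

$$d_{i\ell}(\zeta^\ell)=\min\{\phi_{i\ell}(e^\ell): e^\ell\in\mathcal L_\ell,\ \zeta^\ell-e^\ell\in\mathcal U_\ell\}.$$

If $K_i$ has endpoints $k_i^-\le k_i^+$, the violation of $s\in K_i$ is

$$V_i(s)=\max[0,\ r_i^+(s-k_i^+),\ r_i^-(k_i^--s)],\qquad r_i^\pm>0,$$

where a term with an infinite endpoint is omitted. The CRC is the problem

$$\min_{\eta,\sigma,\ \{\alpha_{i\ell}\}\in\mathcal A}\left\{\Phi(\sigma,\{\alpha_{i\ell}\}):\ \begin{array}{l}F_0(\chi(\zeta),\zeta)-\sigma\le\sum_\ell\alpha_{0\ell}d_{0\ell}(\zeta^\ell)\\[2pt] V_i(F_i(\chi(\zeta),\zeta))\le\sum_\ell\alpha_{i\ell}d_{i\ell}(\zeta^\ell),\ 1\le i\le I\end{array}\ \ \forall\zeta\in\mathcal U+\mathcal L\right\}. \tag{3}$$

The function $\Phi$ is convex. The set $\mathcal A$ of allowed *sensitivities* is a closed convex subset of the nonnegative orthant.

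### *2.2. Elementary constraints*

Since their right hand sides are nonnegative, the semi-infinite constraints of (3) amount to at most $2I+1$ *elementary constraints*

$$q(u+e)\le\pi_\alpha(e):=\sum_{\ell}\alpha_\ell\phi_\ell(e^\ell)\qquad\forall(u\in\mathcal U,\ e\in\mathcal L). \tag{4}$$

There is one for the objective and one for each finite endpoint $k_i^\pm$, and we suppress the index $i$. The function

$$q(\zeta)=c+2b^T\zeta+\zeta^TQ\zeta,\qquad Q=Q^T,$$

is one of $F_0-\sigma$, $r_i^+(F_i-k_i^+)$, $r_i^-(k_i^--F_i)$, with (2) substituted. Its coefficients $c,b,Q$ are affine in $(\eta,\sigma)$.

No quadratic function can be excluded in advance. Indeed, the constraint

$$\sum_{j=1}^n\zeta_j\chi_j+\chi_{n+1}\le0, \tag{5}$$

with all $\chi_j$ allowed to use all of $\zeta$, produces every $q$.

### *2.3. The box setup*

By the *box setup* we mean the setting of [1, Theorem 1], with the origin moved to the center of $\mathcal U$:

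1. $\mathcal U=\{u:|u_j|\le z_j,\ 1\le j\le n\}$, where $z_j\ge0$.
2. Each entry $j$ is *free*, *one-sided* or *confined*. The cone $\mathcal L$ is given by $e_j\ge0$ for one-sided $j$ and $e_j=0$ for confined $j$.
3. $\phi_\ell(e^\ell)=\max_{j\in J_\ell}\max[p_j^+e_j,-p_j^-e_j]$, with positive weights which may depend on $i$.

In this setup, $\{e^\ell\in\mathcal L_\ell:\phi_\ell(e^\ell)\le1\}$ is the box $\prod_{j\in J_\ell}[-\kappa_j^-,\kappa_j^+]$, where

$$\kappa_j^+=\begin{cases}0,&j\text{ confined}\\1/p_j^+,&\text{otherwise,}\end{cases}\qquad \kappa_j^-=\begin{cases}1/p_j^-,&j\text{ free}\\0,&\text{otherwise.}\end{cases} \tag{6}$$

## 3. Processing (3)

### *3.1. Affine majorants*

In this subsection $\mathcal U$, $\mathcal L$ and the $\phi_\ell$ are as general as in Section 2.1. We associate with (4) the following convex system in additional variables $w_0\in\mathbf R$, $w\in\mathbf R^n$:

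$$\begin{array}{ll}(a)&\begin{bmatrix}w_0-c&(\tfrac12w-b)^T\\ \tfrac12w-b&-Q\end{bmatrix}\succeq0,\\[10pt](b)&w_0+\max_{u\in\mathcal U}w^Tu\le0,\\[3pt](c)&\max\{\langle w^\ell,e^\ell\rangle:e^\ell\in\mathcal L_\ell,\ \phi_\ell(e^\ell)\le1\}\le\alpha_\ell,\quad1\le\ell\le L.\end{array} \tag{7}$$

Condition $(a)$ says that $q(\zeta)\le w_0+w^T\zeta$ on $\mathbf R^n$. Conditions $(b)$ and $(c)$ are the conditions of [1, Corollary 1] for this affine function. Part (ii) below is a geometric form of the duality argument of [2].

**Proposition 1.** *Let $\alpha\ge0$.*

(i) *If (4) holds, then $e^TQe\le0$ for all $e\in\mathcal L$.*

(ii) *System (7) is solvable if and only if (4) holds and $Q\preceq0$.*

*Proof.* (i): Replace $e$ by $te$ in (4), divide by $t^2$ and let $t\to\infty$.

(ii): If (7) holds, then $Q\preceq0$ and $q(u+e)\le(w_0+w^Tu)+w^Te\le\pi_\alpha(e)$.

Conversely, let (4) hold with $Q\preceq0$. The sets

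$$\{(\zeta,s):s<q(\zeta)\},\qquad\{(u+e,s):u\in\mathcal U,\ e\in\mathcal L,\ s\ge\pi_\alpha(e)\}$$

are nonempty, convex and disjoint, so a hyperplane separates them. It is not vertical, because the first set projects onto all of $\mathbf R^n$. It is therefore the graph of a function $w_0+w^T\zeta$ which majorizes $q$ everywhere and satisfies

$$w_0+w^T(u+e)\le\pi_\alpha(e)\qquad\forall(u\in\mathcal U,\ e\in\mathcal L).$$

The first property is $(a)$. Setting $e=0$ gives $(b)$. Taking $e$ supported on one block and scaling it to infinity gives $(c)$. □

**Corollary 1.** *Let $\mathcal L$ be $\mathbf R^n$ or a half-space. Then, for any recourse, normal range and Minkowski functions, replacing every elementary constraint by its system (7) gives a convex problem equivalent to (3).*

*Proof.* We have $\mathcal L\cup(-\mathcal L)=\mathbf R^n$, so (4) implies $Q\preceq0$ by Proposition 1(i). Now apply Proposition 1(ii). □

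*Example 1: a purchase at an uncertain price.* Let $\mathcal U=[-1,1]$, $\mathcal L=\mathbf R$ and $\phi=|\cdot|$. An adjustable purchase $\chi$ must equal the demand $8-\zeta$, and the price is $2+\zeta$. The only feasible affine rule has cost $16+6\zeta-\zeta^2$. The objective constraint of (3) then reads

$$\sigma\ge21+\max_{e\ge0}\,[4e-e^2-\alpha e]=21+\tfrac14\max[4-\alpha,0]^2.$$

Thus the semi-infinite constraints need not define a polyhedral set, as they do in the box setup with fixed recourse.

### *3.2. Replacing fixed recourse*

We now turn to the box setup. Say that entries $j$ and $k$, possibly equal, *interact in $F_i$* if, for some $\nu\ge1$, the coefficient $F_i^\nu[\zeta]$ depends on one of them and $P_\nu\zeta$ depends on the other. If they do not interact, then $Q_{jk}\equiv0$ in the elementary constraints coming from $F_i$.

**Assumption B.**

**B.1.** *Confined entries take part in no interaction.*

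**B.2.** *If $i=0$ or $K_i$ is a ray, then distinct one-sided entries do not interact in $F_i$, and at most one one-sided entry interacts with itself in $F_i$.*

Assumption B holds in each of the following situations:

- the recourse is fixed, so that there are no interactions;
- no entry is confined and at most one is one-sided, the recourse being arbitrary;
- no entry is confined and the coefficients of the adjustable variables depend on free entries only.

**Proposition 2.** *In the box setup under Assumption B, at every feasible solution of (3) all elementary constraints have $Q\preceq0$.*

*Proof.* By B.1, the rows of $Q$ indexed by confined entries vanish.

Suppose that $K_i$ is bounded. The matrices of its two elementary constraints are negative multiples of each other. By Proposition 1(i), $e^TQe$ vanishes on $\mathcal L$, and hence on its linear span. This span is the coordinate subspace of the non-confined entries, so $Q=0$.

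Now let $i=0$ or let $K_i$ be a ray. Consider a one-sided entry $j$ that does not interact with itself. By Assumption B, $Q_{jk}=0$ for every non-free $k$. For free $k$, the vector with $e_j=1$, $e_k=t$ and all other entries zero lies in $\mathcal L$ for every real $t$. Hence $2tQ_{jk}+t^2Q_{kk}\le0$ for all $t$, and $Q_{jk}=0$.

Thus $Q$ is supported on the free entries and at most one one-sided entry. Every vector with this support belongs to $\mathcal L\cup(-\mathcal L)$, and Proposition 1(i) gives $Q\preceq0$. □

### *3.3. Summary*

**Theorem 1.** *Consider (3) in the box setup, and let Assumption B hold. Then (3) is equivalent to the convex program of minimizing $\Phi$ subject to $\{\alpha_{i\ell}\}\in\mathcal A$ and, for each elementary constraint, the following system with its own variables $w_0,w$:*

$$\begin{array}{c}\begin{bmatrix}w_0-c&(\tfrac12w-b)^T\\ \tfrac12w-b&-Q\end{bmatrix}\succeq0,\qquad w_0+\displaystyle\sum_{j=1}^nz_j|w_j|\le0,\\[12pt]\displaystyle\sum_{j\in J_\ell}\max[\kappa_j^+w_j,-\kappa_j^-w_j]\le\alpha_\ell,\quad1\le\ell\le L.\end{array} \tag{8}$$

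*Here $c,b,Q$ are the affine functions of $(\eta,\sigma)$ from Section 2.2, and $\kappa_j^\pm$ are given by (6). The program has at most $2I+1$ LMIs, each of order $n+1$.*

*Proof.* In the box setup, (7) is exactly (8). By Proposition 1(ii), each solution of the new program is feasible for (3). By Propositions 2 and 1(ii), each feasible solution of (3) extends to a solution of the new program. □

With fixed recourse, $Q=0$ and the LMI reduces to $w=2b$, $w_0\ge c$. Theorem 1 then becomes [1, Theorem 1].

*Remark 1.* It may seem strange that the CRC is tractable when the AARC is not. Let $\mathcal C(\alpha)$ be the set of quadratic functions satisfying (4). For $\alpha>0$, meaning that all $\alpha_\ell$ are positive, we have in the general setup

$$\bigcup_{t>0}t\,\mathcal C(\alpha)=\{q:\ q\le0\text{ on }\mathcal U,\ \ e^TQe\le0\ \ \forall e\in\mathcal L\}. \tag{9}$$

The inclusion $\subset$ follows from (4) with $e=0$ and from Proposition 1(i). Conversely, for $q$ in the right hand side,

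$$q(u+e)\le\nabla q(u)^Te\le t\,\pi_\alpha(e)\qquad\forall(u\in\mathcal U,\ e\in\mathcal L)$$

once $t$ is large, since $\mathcal U$ is compact.

As $t\,\mathcal C(\alpha)=\mathcal C(t\alpha)$, letting the sensitivities grow does not recover the AARC when the recourse is uncertain. It recovers those AARC solutions whose violations grow at most linearly.

*Remark 2.* When $\mathcal L=\mathbf R^n$, Corollary 1 extends to quadratic decision rules. In that case $q$ has degree at most three. By (4), its cubic part is nonpositive everywhere, and being odd it vanishes. It suffices to add these linear equations on the rule to (7).

## 4. Limits of exact processing

When the interactions are unrestricted, Section 3 covers only the whole space and half-spaces. We now show that this restriction is inherent.

### *4.1. Non-existence of semidefinite reformulations*

*Preliminaries.* A set is *semidefinite representable* (SDr) if it has the form

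$$X=\{x:\exists v:\ A_0+\mathcal M(x,v)\succeq0\}$$

with $\mathcal M$ linear. This class is closed under affine images, finite intersections and sums. Moreover, if $0\in X$, then

$$\bigcup_{t>0}tX=\{x:\exists(t\ge0,v):\ tA_0+\mathcal M(x,v)\succeq0\} \tag{10}$$

is SDr. To see that $t=0$ adds no points, add to such a solution the LMI certifying $0\in X$.

Let $\mathrm{COP}_5$ be the cone of *copositive* matrices, that is, symmetric $5\times5$ matrices $A$ with $x^TAx\ge0$ for all $x\ge0$. We use two known results.

**Fact 1** (Bodirsky, Kummer and Thom [5, Corollary 3.18]). *$\mathrm{COP}_5$ is not SDr.*

For $\theta\in\mathbf R^5_+$ with $\sum_j\theta_j<\pi$, let $S(\theta)$ be the symmetric matrix with

$$S_{jj}=1,\qquad S_{j,j+1}=-\cos\theta_j,\qquad S_{j,j+2}=\cos(\theta_j+\theta_{j+1}),$$

the indices being taken modulo 5. The matrix $S(0)$ is the Horn matrix.

**Fact 2** (Hildebrand [13]; see also [9]). *The matrices $S(\theta)$ are copositive. Every extreme ray of $\mathrm{COP}_5$ is generated by a positive semidefinite matrix, by an entrywise nonnegative matrix, or by a matrix $\Pi DS(\theta)D\Pi^T$, where $\Pi$ is a permutation matrix and $D$ is positive diagonal.*

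Fact 1 does not apply directly to (9). There $\mathcal U$ is bounded, and the condition on $Q$ may force concavity in all directions but one. We handle the first difficulty by a limit argument and the second by Fact 2. The next lemma combines the factorization method of [12] with the rescaling and compactness arguments of [6, 11].

**Lemma 1.** *Let $Y_1\supset Y_2\supset\dots$ be closed convex cones that are SDr with LMIs of a common order. If $Y=\bigcap_kY_k$ has nonempty interior, then $Y$ is SDr.*

*Proof.* Take $y_0\in\operatorname{int}Y$ and a cube $\Delta$ having $0$ and $y_0$ in its interior. Put $C_k=(Y_k\cap\Delta)-y_0$ and $C=(Y\cap\Delta)-y_0$. The compact sets $C_k$ have LMIs of a common order $N$. They decrease to $C$, and $0\in\operatorname{int}C$. Hence $\lambda_kC_k\subset C$ for some $\lambda_k\in(0,1]$ tending to 1. Let $C^\circ$ be the polar of $C$; it is compact.

We first find positive semidefinite matrices of order at most $N+1$ with

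$$1-\lambda_k\langle y,x\rangle=\operatorname{Tr}(A_k(x)B_k(y))\qquad\forall(x\in C,\ y\in C^\circ). \tag{11}$$

Restrict the LMI for $C_k$ to the affine hull of its solution set, and compress it to the range of its matrix at a relative interior solution. The resulting LMI $\mathcal N(x,v)\succeq0$ has the same solutions and is strictly feasible on this affine hull. The function $1-\lambda_k\langle y,x\rangle$ is nonnegative on its solutions. By conic duality, it equals $\operatorname{Tr}(B\mathcal N(x,v))+\beta$ on the affine hull, for some $B\succeq0$ and $\beta\ge0$. Choosing a feasible $v$ for each $x$, we obtain (11) with $A_k(x)=\operatorname{Diag}(\mathcal N(x,v),1)$ and $B_k(y)=\operatorname{Diag}(B,\beta)$.

Next we make the factors bounded. Take a factorization (11) of least order. Neither family of factors has a common nonzero kernel vector, since otherwise both could be compressed. Thus some finite sum of the $A_k(x)$ is positive definite, and (11) shows that the $B_k(y)$ form a bounded set. Their closed convex hull contains a positive definite matrix; let $\bar B$ maximize the determinant on this hull.

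Replacing $B_k$ by $\bar B^{-1/2}B_k\bar B^{-1/2}$ and $A_k$ by $\bar B^{1/2}A_k\bar B^{1/2}$, we may assume that $\bar B$ is the identity. The optimality condition for $\ln\det$ and (11) now give

$$\operatorname{Tr}B_k(y)\le N+1,\qquad \operatorname{Tr}A_k(x)=\operatorname{Tr}(A_k(x)\bar B)\le1+\max_{x'\in C,\,y'\in C^\circ}|\langle y',x'\rangle|.$$

Pad all factors with zeros to order $N+1$. By Tychonoff's theorem, the sequence $(A_k(\cdot),B_k(\cdot))$ has a pointwise cluster point $(A(\cdot),B(\cdot))$. It satisfies (11) with 1 in place of $\lambda_k$. Since $C^{\circ\circ}=C$,

$$C=\{x:\ \exists X\succeq0:\ \operatorname{Tr}(XB(y))=1-\langle y,x\rangle\ \ \forall y\in C^\circ\}.$$

The equations define an affine subspace of a finite-dimensional space, so $C$ is SDr. Applying (10) to $Y\cap\Delta$ shows that $Y$ is SDr. □

**Theorem 2.** *Let $n\ge4$ and $\alpha>0$, and let the Minkowski functions be arbitrary.*

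(i) *Let $\mathcal U$ be a box with nonempty interior, and let $\mathcal L$ be as in the box setup, with at least one confined entry or at least two one-sided entries. Then $\mathcal C(\alpha)$ is not SDr.*

(ii) *Let $L=1$, and let $\mathcal L$ be any closed convex cone other than $\mathbf R^n$ or a half-space. Then there is a parallelotope $\mathcal U$ for which $\mathcal C(\alpha)$ is not SDr.*

*In both cases, the set of affine rules feasible for the CRC of the single constraint (5), with sensitivities $\alpha$, is not SDr.*

*Proof.* In case (i), after renumbering the entries, one of the following holds:

$$\text{(a)}\ \ e_4=0\ \text{ on }\mathcal L;\qquad\qquad\text{(b)}\ \ e_1,e_4\ge0\ \text{ on }\mathcal L.$$

In case (ii), the dual cone of $\mathcal L$ is a line or contains two linearly independent vectors. Hence (a) or (b) holds in suitable linear coordinates, and we let $\mathcal U$ be a cube in these coordinates. The rest of the proof is common to both cases.

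Suppose that $\mathcal C(\alpha)$ is SDr. By (10), so is the cone (9). Intersect this cone with the space of functions of $\zeta_1,\dots,\zeta_4$ only, change the sign, and shift and rescale the coordinates. We find that

$$Y_1=\{f:\ f\ge0\text{ on }[0,1]^4,\ \ f_2\ge0\text{ on }\mathcal L'\}$$

is SDr. Here $f$ runs through the quadratic functions on $\mathbf R^4$, $f_2$ is the homogeneous quadratic part of $f$, and $\mathcal L'\subset\mathbf R^4$ is a cone satisfying (a) or (b).

Let $D_k=\operatorname{Diag}(k,k,k,1)$ in case (a) and $D_k=\operatorname{Diag}(k,k,k,k)$ in case (b). Then $D_k\mathcal L'=\mathcal L'$. The decreasing cones

$$Y_k=\{f:\ f\ge0\text{ on }D_k[0,1]^4,\ \ f_2\ge0\text{ on }\mathcal L'\}$$

are therefore linearly isomorphic to $Y_1$, and have LMIs of a common order.

Identify $f$ with a symmetric $5\times5$ matrix $A$ through $f(\zeta)=x^TAx$, where $x=(\zeta,1-\zeta_4)$ in case (a) and $x=(\zeta,1)$ in case (b). As $\zeta$ runs through $\bigcup_kD_k[0,1]^4$, the positive multiples of $x$ form a dense subset of $\mathbf R^5_+$. Hence, in both cases,

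$$Y:=\bigcap_kY_k=\{A\in\mathrm{COP}_5:\ (e,0)^TA(e,0)\ge0\ \ \forall e\in\mathcal L'\}.$$

This cone contains all positive semidefinite matrices, so it is SDr by Lemma 1.

We claim that $Y$ also contains every matrix $DS(\theta)D$. Put $\beta_j=\theta_1+\dots+\theta_{j-1}$. Direct expansion gives, for $e\in\mathbf R^4$,

$$(e,0)^TS(\theta)(e,0)=\Big\|\sum_{j=1}^4(-1)^je_j(\cos\beta_j,\sin\beta_j)\Big\|_2^2+2\mu e_1e_4,$$

where $\mu=\cos(\theta_1+\theta_2+\theta_3)+\cos(\theta_4+\theta_5)$. We have $\mu\ge0$ because $\sum_j\theta_j<\pi$. Also $e_1e_4\ge0$ on $\mathcal L'$, and positive diagonal scaling preserves this inequality. The claim follows.

By Fact 2, $\mathrm{COP}_5$ is the sum of the cone of entrywise nonnegative symmetric matrices and the 120 cones $\Pi Y\Pi^T$. It is therefore SDr, contrary to Fact 1.

Finally, $\mathcal C(\alpha)$ is a linear image of the set of rules feasible for the CRC of (5), which proves the last assertion. □

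For a polytope $\mathcal U$, a polyhedral cone and polyhedral Minkowski functions, conditions (7.$b$) and (7.$c$) are polyhedral. Together with Corollary 1, this gives a classification: *for $n\ge4$, one block, a polyhedral Minkowski function and $\alpha>0$, the set $\mathcal C(\alpha)$ is SDr for all polytopes $\mathcal U$ if and only if $\mathcal L$ is the whole space or a half-space.*

### *4.2. Hardness of approximation*

We return to the box setup. For $\rho\ge1$, the *$\rho$-strengthening* of (4) is

$$q(\rho(u+e))\le\pi_\alpha(e)\qquad\forall(u\in\mathcal U,\ e\in\mathcal L). \tag{12}$$

This is (4) with normal range $\rho\,\mathcal U$ and sensitivities $\alpha/\rho$, and it implies (4). As in [3], a sufficient condition for (4) is *tight within the factor $\rho$* if it is implied by (12).

**Theorem 3.** *Fix nonnegative integers $n_c,n_+$ with $n_c\ge1$ or $n_+\ge2$. Given a 3-CNF formula and an integer $\rho\ge1$, one can build in polynomial time a rational $q$ and a box setup with one block, $n_c$ confined entries and $n_+$ one-sided entries, such that for $\alpha=1$:*

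- *if the formula is satisfiable, then (4) fails;*
- *if it is unsatisfiable, then (12) holds.*

*For $\rho=1$, the Minkowski function can be taken proportional to $\|\cdot\|_\infty$.*

Thus, unless P = NP, no sufficient condition for (4) that can be checked in polynomial time is tight within a fixed factor on this class. The first step of the proof adapts the constructions of Pardalos and Vavasis [19] and Matsui [17]; see [24] for a recent related result on copositivity.

*Proof.* Let the formula have $k$ variables, and put $\Lambda=\sum_{i=1}^k3^i$. Consider the constraints

$$0\le x_i\le1,\qquad\max[0,x_i+x_j-1]\le X_{ij}\le1\ \ (i<j),\qquad\zeta_1=\sum_i3^ix_i,\qquad\zeta_2=\Lambda-\zeta_1.$$

Require also that the three literals ($x_i$ or $1-x_i$) of each clause sum to at least 1. After adding slack variables, and collecting all variables in $\zeta$, we obtain a polytope

$$Z=\{\zeta\ge0:E\zeta=d\}\subset[0,\Lambda]^n$$

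with integer data. It is nonempty, since $x_i\equiv1/2$ is allowed. The constraint $\zeta_1\ge0$ in its description is redundant. Define

$$g(\zeta)=1+\Lambda\zeta_1-\zeta_1\zeta_2-\sum_i9^ix_i-2\sum_{i<j}3^{i+j}X_{ij},\qquad h_j=x_j(1-x_j).$$

On $Z$ we have $\Lambda\zeta_1-\zeta_1\zeta_2=\zeta_1^2$. Moreover, $X_{ij}-x_ix_j$ is at least $-x_ix_j$ and at least $-(1-x_i)(1-x_j)$. Averaging these bounds with weights $1-x_j$ and $x_j$ gives $X_{ij}-x_ix_j\ge-h_j$. Since $2\sum_{i<j}3^i=3^j-3$, on $Z$ we get

$$g=1-\sum_j9^jh_j-2\sum_{i<j}3^{i+j}(X_{ij}-x_ix_j)\le1-9\sum_jh_j.$$

If the formula is satisfiable, then $g(\zeta^*)=1$ for some $\zeta^*\in Z$. If it is not, each point of $Z$ has some $x_j\in[1/3,2/3]$, since otherwise rounding $x$ would satisfy every clause. In that case $g\le-1$ on $Z$.

Let $\omega(\zeta)=\max_{j\ge2}\max[0,-\zeta_j]$. Hoffman's error bound (see [20, Theorem 10.5]) gives for every $\zeta\in\mathbf R^n$ a point $\bar\zeta\in Z$ with

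$$\|\zeta-\bar\zeta\|_\infty\le H\,(\|E\zeta-d\|_2+\omega(\zeta)).$$

Here $H$ can be taken to be $n$ times an integer bound on the subdeterminants of the constraint matrix, so it is computable in polynomial time.

If $n_c\ge1$, declare entry 1 confined. Otherwise declare entries 1 and 2 one-sided. All other entries are free. Entries on which $q$ does not depend can be added at the end to reach the counts $n_c,n_+$.

Let $z_1=\Lambda$ and $z_j=z$ for $j\ge2$, where $z\le\Lambda$ is chosen below. For $\zeta=\rho(u+e)$, put $\delta=\zeta-\bar\zeta$. In the first case $|\delta_1|\le2\rho\Lambda$, and in the second $\delta_1,\delta_2\ge-2\rho\Lambda$. In both cases $-\delta_1\delta_2\le2\rho\Lambda\|\delta\|_\infty$. Hence

$$g(\zeta)\le g(\bar\zeta)+G\|\delta\|_\infty,$$

where $G$ is an integer of polynomial length with $G\ge2\rho\Lambda+\max_{[0,\Lambda]^n}\|\nabla g\|_1$. Put $\Gamma=GH$ and

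$$q(\zeta)=g(\zeta)-\Gamma^2\|E\zeta-d\|_2^2.$$

For an unsatisfiable formula, the inequality $s-s^2\le1/4$ yields

$$q(\zeta)\le-\tfrac34+\Gamma\omega(\zeta). \tag{13}$$

Now choose $z=1/(2\rho\Gamma)$, $p_j^-=\rho\Gamma$ and $p_j^+=1/(2\Lambda)$. Then

$$\Gamma\omega(\zeta)\le\Gamma\rho z+\Gamma\rho\,\omega(e)\le\tfrac12+\phi(e),$$

so (13) implies (12). For a satisfiable formula, take $u=(\zeta_1^*,0,\dots,0)$ and $e=\zeta^*-u\in\mathcal L$. Then $\phi(e)\le1/2<1=q(\zeta^*)$, and (4) fails.

For $\rho=1$ we may instead take $\mathcal U=[0,\Lambda]^n$, whose centering is then immaterial, and $\phi=\Gamma\|\cdot\|_\infty$. The bounds on $\delta$, and hence (13), remain valid. The two conclusions follow from $\omega(u+e)\le\|e\|_\infty$ and $\zeta^*\in\mathcal U$. □

## 5. Processing (3) without Assumption B

Theorems 2 and 3 leave room for algorithms in special cases. Throughout this section we use the box setup with rational data. Define its *asymmetry* as

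$$a=\max_{j\text{ free}}\max[p_j^+/p_j^-,\ p_j^-/p_j^+],$$

with $a=1$ when there are no free entries. If the Minkowski functions are norms, then $a=1$.

**Theorem 4.** *Fix an integer $m$, and let rational $q$ and $\alpha\ge0$ be given.*

(i) *If $\operatorname{rank}Q\le m$, then in polynomial time one can either confirm (4) or find a pair $(u,e)$ violating it.*

(ii) *Suppose that at most $m$ of the nonzero rows of $Q$ are indexed by non-free entries. Given a rational $\epsilon\in(0,1]$, one can either confirm (4) or find a pair violating (12) with $\rho=1+\epsilon$. The time is polynomial in the input length, $a$ and $1/\epsilon$.*

Part (i) applies with $m=2r$ when the coefficients of the adjustable variables in $F_i$ depend on $r$ linear forms of $\zeta$. It extends to the CRC the zonotope method used for boxes in [14].

Part (ii) uses a grid in the non-concave directions, as do Vavasis [22] and Del Pia [7]. Their error is a fraction of the range of the objective, which does not suffice to certify (4). We choose the grid so that a small move, allowed by the passage from (4) to (12), recovers the entire error.

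*Proof.* (i): Write $Q=R^TDR$, where $R$ has $m$ rows. Let $B_\ell$ be the box of vectors $e\in\mathcal L$ supported on $J_\ell$ with $\phi_\ell(e^\ell)\le1$. Then (4) says that $y_0+y^TDy\le0$ for all $(y_0,y)$ in the polyhedron

$$\{(c+2b^Tu,Ru):u\in\mathcal U\}+\sum_\ell\operatorname{cone}\{(2b^Te-\alpha_\ell,Re):e\in B_\ell\}\subset\mathbf R^{m+1}.$$

Each set in braces is a zonotope with at most $n$ generators in a space of fixed dimension. Its vertices and their preimages can be listed in polynomial time [10]. By Carathéodory's theorem, the polyhedron is a union of polynomially many sets, each generated by at most $m+2$ of the listed points and rays. On each such set, the search for a positive value is a quadratic programming problem with a fixed number of variables and constraints, and takes polynomial time. The preimages convert any positive value into a violating pair.

(ii): We may assume that $1/\epsilon$ is an integer. We may also set $p_j^-=p_j^+$ for non-free $j$, since this does not change $\pi_\alpha$ on $\mathcal L$. Put $\delta=\epsilon/2$. Let $T$ index the nonzero rows of $Q$, and let $T_+$ be the set of one-sided entries in $T$.

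If the principal submatrix of $Q$ on the free entries is not negative semidefinite, a large multiple of a direction of positive curvature violates (12). Otherwise $e^TQe\le0$ on a subspace of codimension at most $m$, so $Q$ has at most $m$ positive eigenvalues. We assume this from now on.

*Step 1: cells.* A rational quadratic function that is positive somewhere on a rational polyhedron is positive at a point of polynomial length in that polyhedron [21, 8]. Apply this to $q(u+e)-\sum_\ell\alpha_\ell t_\ell$ on the polyhedron $\{u\in\mathcal U,\ e\in\mathcal L,\ t_\ell\ge\phi_\ell(e^\ell)\}$. We obtain a computable integer $M$ of polynomial length with the following property. If (4) fails, it fails at a pair $(u^*,e^*)$ for which $\pi_\alpha(e^*)$ and all $|e_j^*|$ lie in $\{0\}\cup[1/M,M]$.

Let $t$ range over $0$ and the numbers $(1+\delta)^k/M\le M$, $k=0,1,\dots$. Let each $\tau_j$, $j\in T_+$, range over $0$ and the numbers $2^k/M\le M$. Each choice defines a *cell*

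$$Z=\{(u,e)\in\mathcal U\times\mathcal L:\ \|e\|_\infty\le M,\ \ \pi_\alpha(e)\le(1+\delta)t,\ \ \tau_j\le e_j\le2\tau_j\ (j\in T_+)\}.$$

There are polynomially many cells. If (4) fails, one of them contains $(u^*,e^*)$ and has $t\le\pi_\alpha(e^*)<q(u^*+e^*)$.

It therefore suffices to compute, for each nonempty cell, a pair $(\hat u,\hat e)\in\mathcal U\times\mathcal L$ with

$$\pi_\alpha(\hat e)\le t,\qquad q(\rho(\hat u+\hat e))\ge q_Z:=\max_{(u,e)\in Z}q(u+e). \tag{14}$$

Indeed, if none of these pairs violates (12), then (4) holds.

*Step 2: admissible moves.* For $j\in T\cap J_\ell$ put

$$g_j=\begin{cases}\min\big[M,\ t/(\alpha_\ell\max[p_j^+,p_j^-])\big],&j\text{ free}\\ \tau_j/2,&j\text{ one-sided}\\0,&j\text{ confined,}\end{cases}\qquad h_j=z_j+g_j.$$

The first line means $M$ when $\alpha_\ell=0$. For $j\notin T$ put $h_j=0$. Let $H=\operatorname{Diag}(h_j)$ and $G=HQH$; this matrix has at most $m$ positive eigenvalues.

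On $Z$ we have $|u_j+e_j|\le4ah_j$ for all $j\in T$. Define $\xi_j=(u_j+e_j)/h_j$ if $h_j>0$, and $\xi_j=0$ otherwise. Then on $Z$

$$\|\xi\|_\infty\le4a,\qquad(u+e)^TQ(u+e)=\xi^TG\xi.$$

For $j\in T$, the value of $\pi_\alpha$ at $\pm g_j$ times the $j$-th unit vector is at most $t$. For free $j$ this holds by definition. For one-sided $j$ it follows from $\alpha_\ell p_j^+\tau_j\le(1+\delta)t$, which holds because $Z\ne\emptyset$.

Given $v$ with $\|v\|_1\le\delta$, put $u_j'=z_jv_j$ and $e_j'=g_jv_j$ for $j\in T$, with zeros elsewhere. Then $u'+e'=Hv$, and for every $(u,e)\in Z$

$$u\pm u'\in\rho\,\mathcal U,\qquad e\pm e'\in\mathcal L,\qquad\pi_\alpha(e\pm e')\le(1+2\delta)t=\rho t.$$

The average of the two numbers $q(u+e\pm Hv)$ is $q(u+e)+v^TGv$. Hence one of the pairs $\rho^{-1}(u\pm u',e\pm e')$ satisfies (14), provided that

$$q(u+e)+v^TGv\ge q_Z. \tag{15}$$

*Step 3: achieving (15).* If $G\preceq0$, maximize $q(u+e)$ over $Z$ exactly by convex quadratic programming [16], and take $v=0$.

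Otherwise let $\lambda>0$ be the largest eigenvalue of $G$. Take a corresponding eigenvector $v$ of Euclidean length $\beta=\delta/(2n)$. Then $\|v\|_1\le\delta/2$ and $v^TGv=\lambda\beta^2$.

Split $G=G_+-G_-$ into its positive and negative parts. In the range of $G_+$, take a $\beta/2$-net of the Euclidean ball of radius $4a\sqrt n$. It can be chosen with $O(an^{3/2}/\epsilon)^m$ points. For each net point $y$, maximize over $Z$ the function

$$q(u+e)-(\xi-y)^TG_+(\xi-y).$$

These functions are concave on $Z$ and minorize $q(u+e)$. At each point of $Z$, one of them is within $\lambda\beta^2/4$ of $q(u+e)$. The best of their maximizers thus has $q(u+e)\ge q_Z-\lambda\beta^2/4$. So (15) holds with slack at least $3\lambda\beta^2/4$.

Finally, a nonzero eigenvalue of a rational matrix is at least $2^{-\mathrm{poly}}$ in magnitude, where poly is a polynomial in the length of the matrix. In view of the slack in (15) and in $\|v\|_1\le\delta$, it suffices to use rational approximations of $v$ and of the net, and positive semidefinite rational approximations of $G_\pm$, with polynomially many digits. □

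*Remark 3.* A violating pair gives a linear inequality in $(\eta,\sigma,\alpha)$ which cuts off the current candidate. It is valid for (3) in case (i), and for the $(1+\epsilon)$-strengthening of (3) in case (ii). Theorem 4 thus supplies the separation routines needed by cutting plane methods.

*Remark 4.* Unless P = NP, the restrictions in Theorem 4(ii) cannot be dropped. By Theorem 3, already for $m=1$ we cannot replace $a$ by $\log a$ in the time bound, and we cannot take $\epsilon=0$ even when $a=1$. Nor can $m$ be unrestricted. For $\mathcal U=\{0\}$ and $\mathcal L=\mathbf R^n_+$, the function $-\zeta^TA\zeta$ satisfies (12), for any $\rho$, exactly when $A$ is copositive, and this is NP-hard to decide [18].

## 6. Application: linear control with uncertain prices

Consider, on a finite horizon, the system

$$x_{t+1}=A_tx_t+B_tu_t+R_td_t,\qquad y_t=C_tx_t+D_td_t,$$

with known matrices. The data $\zeta$ consist of the initial state and the inputs $d_t$. Let $W$ be the vector of all states and controls. By [1, Proposition 3], the non-anticipative affine output feedback laws admit a parameterization, through purified outputs, in which

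$$W=\omega[\eta]+\Omega[\eta]\zeta,$$

with $\omega[\cdot]$ and $\Omega[\cdot]$ affine in the parameters $\eta$.

In [1], the loss and the design specifications have certain coefficients. Suppose instead that they are given by

$$F_i=f_i^0[\zeta]+\langle f_i[\zeta],W\rangle,\qquad0\le i\le I, \tag{16}$$

with $f_i^0$ and $f_i$ affine in $\zeta$. This is the case, for instance, when the inputs include the prices at which the controls are paid for.

**Corollary 2.** *Consider the box setup with all entries of $\zeta$ free. The CRC of the problem of choosing a non-anticipative affine control law, with loss and scalar specifications (16), is equivalent to an explicit convex program with at most $2I+1$ LMIs of order $n+1$. If $\Phi$ is linear and $\mathcal A$ is given by linear inequalities, this is a semidefinite program of size polynomial in the horizon and in the size of the data.*

*Proof.* After substituting $W$, each $F_i$ is quadratic in $\zeta$ with coefficients affine in $\eta$. The CRC therefore consists of constraints (4). Since $\mathcal L=\mathbf R^n$, Proposition 1 shows that each of them is equivalent to the solvability of (8). □
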